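# Local variable selection under arbitrary dependence between regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossell, Seung, Saez and Guindani proved that Bayesian local variable selection with orthogonal cut bases is consistent, at a rate governed by the sub-Gaussian constant of the whole error vector. We show that only the marginal behaviour of the errors within each region needs to be controlled. Allowing arbitrary dependence between regions, we give finite-sample bounds and find the worst-case posterior error, including its leading constant. Independent regions already attain this worst case. For missed effects we find the worst-case exponential rate, which dependence can make strictly worse. Finally, for Gaussian functional data, estimating one variance per region gives the rate of a correctly specified model, whatever the true covariance.

*Keywords:* local null testing, Bayesian model selection, misspecification, arbitrary dependence, functional data

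Local variable selection asks in which regions of a coordinate, such as time or age, each covariate affects an outcome. Rossell et al. (2024), hereafter RSSG, treat it as Bayesian model selection with basis functions that are each supported in one region. Their main result, Theorem 2, bounds the expected posterior probability of wrong models. It assumes that the entire error vector is sub-Gaussian with parameter $\omega$. Its polynomial rates carry a power below $1/(\omega\tau)$, where $\tau$ is the largest eigenvalue of the working precision matrix.

We strengthen that theorem in three ways. First, we replace the joint assumption by one marginal assumption per region, and $\omega\tau$ by a local constant $\kappa$. Second, we give rates with matching lower bounds. Third, for Gaussian functional data we remove the loss due to covariance misspecification, using variances estimated from the same data.

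The functional simulation in RSSG illustrates the gain. It has 100 time points and autocorrelation $0.99$. Even if the working covariance is exact within each region, $\omega>73$ and $\tau>50$, so with default priors their bound on overfitting decays more slowly than $n^{-1/7200}$. Here $\kappa=1$, and our bound is of order $(\log n/n)^{1/2}$.

For independent errors, it is known that a separation margin of logarithmic order gives consistent selection without eigenvalue conditions. See Guo et al. (2020) for best subset selection and Zhang et al. (2026) for sub-Weibull noise. We use the same type of margin. Closest to our work, Rossell (2022) obtained posterior rates for Gaussian errors, possibly correlated, and Rognon-Vael et al. (2025) sharpened them for $L_0$ criteria with independent errors. Like RSSG, these two papers add up one pairwise bound per model. Chang and Berger (2016) studied Bayesian multiplicity correction for mutually exclusive hypotheses under Gaussian dependence.

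Adding up pairwise bounds cannot work in our setting. If $N$ identical null regions share the same errors, one large score makes $2^N-1$ models beat the optimal one. Nor can the regions be analysed separately, because under the model prior each false inclusion makes the next one cheaper. The key to our results is a deterministic inequality, Lemma 2, that separates the regions at no first-order cost.

We write $\|\cdot\|$ for the Euclidean norm and $F$ for the data-generating distribution. All quantities may depend on the sample size $n$ unless they are called fixed.

## 1. A framework for local null testing

The working model for $y\in\mathbb R^n$ is $N(W_\gamma\eta_\gamma,\Sigma)$, where $W$ is a non-random matrix with $q$ columns and $\gamma\subseteq\{1,\dots,q\}$. Put $\widetilde W=\Sigma^{-1/2}W$. Let $H_A$ be the projection onto the columns of $\widetilde W$ indexed by $A$, and $H$ the projection onto all of them.

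The columns are split into blocks $G_1,\dots,G_N$, one per region, and $\gamma_b=\gamma\cap G_b$. A baseline that is always included, is $\Sigma^{-1}$-orthogonal to $W$ and has its own independent prior cancels from all Bayes factors. We therefore omit it. The model space is
$$\Gamma=\{\gamma:\ |\gamma|\le\bar q,\ |\gamma_b|\le\ell\text{ for all }b\},\qquad 1\le\ell\le\bar q\le q.$$
Taking $\ell=\bar q$ gives that of RSSG.

We use their priors $p(\gamma)\propto q^{-c|\gamma|}\binom q{|\gamma|}^{-1}$, with $c\ge0$, and $\eta_\gamma\sim N(0,gV_\gamma)$. Except in Proposition 1, we take Zellner's choice $V_\gamma=n(\widetilde W_\gamma^T\widetilde W_\gamma)^{-1}$. Then
$$p(\gamma\mid y)\propto\theta^{|\gamma|}\binom q{|\gamma|}^{-1}e^{\|H_\gamma u\|^2/2},\qquad \theta=\frac{q^{-c}}{(1+gn)^{1/2}},\qquad u=\Big(\frac{gn}{1+gn}\Big)^{1/2}\Sigma^{-1/2}y.\tag{1}$$
Write $u=\mu+\varepsilon$, where $\mu=E_F(u)$.

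## 2. Theoretical results

### 2.1. Bayes factors

We assume the following conditions.

**(A1)** $\widetilde W_{G_b}^T\widetilde W_{G_{b'}}=0$ for $b\ne b'$, and $W_\gamma$ has full column rank for all $\gamma\in\Gamma$.

**(A2)** $H\mu=H_{\gamma^*}\mu$ for a model $\gamma^*\in\Gamma$ with $|\gamma^*|<q$.

**(A3)** For some $\kappa\ge1$, we have $E_F(e^{v^T\varepsilon})\le e^{\kappa\|v\|^2/2}$ whenever $v$ lies in the column span of a single $\widetilde W_{G_b}$.

The orthogonality in (A1) holds for cut bases with block-diagonal $\Sigma$, and for any design if $N=1$. Assumption (A2) says that $\gamma^*$ is Kullback–Leibler optimal, and leaves the approximation error $(I-H)\mu$ unrestricted.

Assumption (A3) places no restriction on the dependence between regions. The assumptions of RSSG imply it with $\kappa=\omega\tau$. In the other direction, even the best joint sub-Gaussian constant of $H\varepsilon$ can be $N\kappa$, as happens when the regions share their errors.

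Put $r=1/\kappa$. For $A\subseteq G_b$, let $j=|A\setminus\gamma_b^*|$ count the spurious columns and $k=|\gamma_b^*\setminus A|$ the missing ones. Define
$$\Delta_A=\|H_Au\|^2-\|H_{\gamma_b^*}u\|^2,\qquad\lambda_A=\|(I-H_A)H_{\gamma_b^*}\mu\|^2.$$
The Bayes factor for replacing $\gamma_b^*$ by $A$ is $(1+gn)^{(k-j)/2}e^{\Delta_A/2}$. The next result shows that it decays exponentially in $\lambda_A$, where Theorem 1 of RSSG has $\lambda_A/\log\lambda_A$.

**Theorem 1.** *Assume (A1)–(A3). For every $A\subseteq G_b$ and $a\in(0,1)$,*
$$E_F\big(e^{ar\Delta_A/2}\big)\le(1-a)^{-j/2}e^{-a(1-a)r\lambda_A/2}.$$

### 2.2. Model selection consistency

Let $s=|\gamma^*|$ and $d=q-s$, with block counts $s_b$ and $d_b$, and let $\bar d=\max_bd_b$. Let $S_0=\{\gamma\supsetneq\gamma^*\}$ be the overfitted models, and $S_-=\{\gamma\not\supseteq\gamma^*\}$ those that miss an effect. Define
$$\pi=\frac{\theta(s+1)}d,\qquad\bar\pi=\frac{\theta\bar q}{q-\bar q+1},\qquad t=\log\frac1\pi,\qquad R=d\pi^r.$$
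In (1), $\pi$ is the penalty factor for adding one column to $\gamma^*$, and $\bar\pi$ is the largest such factor over model sizes. The signal strength is
$$\lambda=\min\{\lambda_A/k:\ 1\le b\le N,\ A\subseteq G_b,\ |A|\le\ell,\ k\ge1\},$$
with $\lambda=\infty$ if $s=0$. The asymptotic statements use two further conditions.

**(B1)** $t\to\infty$ and $Rt\to0$.

**(B2)** $\lambda\ge8t\{2+\log(q/\theta)/\log(1/R)\}$.

If $q/\theta$ is polynomial in $n$ and $R$ is polynomially small, (B2) asks only that $\lambda\ge C\log n$ for a constant $C$.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) For every $n$, $\ E_F\{\mathrm{pr}(S_0\mid y)\}\le28R\max(1,t)^{1/2}$.*

*(ii) For every $a\in(0,1)$ such that $d\pi^{ar}\le(1-a)^{1/2}/12$,*
$$E_F\{1-p(\gamma^*\mid y)\}\le28R\max(1,t)^{1/2}+11\,(q/\theta)\,e^{-a(1-a)r\lambda/2}.$$
*Under (B1)–(B2), the left side is $O(Rt^{1/2})$.*

*(iii) Assume (B1)–(B2), that $\kappa>1$ is fixed and that $\bar q=o(q)$. With $C_r=r^r(1-r)^{1-r}$,*
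$$E_F\{1-p(\gamma^*\mid y)\}\le\{2C_r+o(1)\}R.$$

*(iv) Suppose that $\bar q=\sum_b\min(\ell,|G_b|)$, so that only the local size bounds are active. This includes the case $N=1$, $\ell=\bar q$. For every $a\in(0,1)$,*
$$E_F\{\mathrm{pr}(S_-\mid y)\}\le2s\,(q/\theta)\exp\Big\{-\frac{a(1-a)r\lambda}2+\frac{\bar d\,\bar\pi^{ar}}{(1-a)^{1/2}}\Big\}.$$

RSSG bound the quantity in Part (i) by a multiple of $(s+1)q^{1-r'(c+1)}(gn)^{-r'/2}$, for $r'<1/(\omega\tau)$. Since
$$R\le(s+1)^rq^{1-r(c+1)}(gn)^{-r/2},$$
Part (i) implies their bound, and improves both the power and the dependence on $s$.

The range of consistency also widens. For $c=0$ and $g=1$, their conditions force $s\log q=O(\log n)$ and $\bar q=O(\log(qn))$. When $\kappa=1$, Assumption (B1) allows $(s+1)\log(qn)=o(n^{1/2})$ and any $\bar q$.

Our $\lambda$ involves models larger than $\gamma^*$, as does the margin in their Theorem 3. Their margin-free bound for large models is recovered in Section 7.3.

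### 2.3. Sharpness of the rates

The next result shows that the constant in Part (iii) is attained by independent regions, for every sufficiently incoherent design. Hence, for such designs and under the conditions of Part (iii), the worst-case error is asymptotically $2C_rR$, whether or not the regions may be dependent.

**Theorem 3.** *Fix $\kappa>1$. Assume (A1), (A2), (B1), $s<\bar q$ and $\max_bs_b<\ell$. For $i\notin\gamma^*$, let $v_i$ be the unit vector along $(I-H_{\gamma^*})\widetilde W_{\{i\}}$, and suppose that $\max_{i\ne i'}|v_i^Tv_{i'}|=o(t^{-2})$. Then there are errors that satisfy (A3), are independent across blocks, and give*
$$E_F\{1-p(\gamma^*\mid y)\}\ge\{2C_r-o(1)\}R.$$

Missed effects behave differently. Define $\mathcal E(\alpha)=1/8$ for $\alpha\le1/2$, and $\mathcal E(\alpha)=\alpha(1-\alpha)/2$ for $\alpha>1/2$.

**Theorem 4.** *Consider the setting of Theorem 2(iv), with $\kappa$ fixed and $s\ge1$. Suppose that $\bar\pi\to0$, $\kappa\log\bar d/\log(1/\bar\pi)\to\alpha<1$ and $\lambda/\log(q/\theta)\to\infty$.*

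*(i) We have $\liminf\,[-\lambda^{-1}\log E_F\{\mathrm{pr}(S_-\mid y)\}]\ge\mathcal E(\alpha)/\kappa$.*

*(ii) For every $\kappa\ge1$ and $\alpha\in[0,1)$, there is a sequence of such problems with Gaussian errors for which the limit equals $\mathcal E(\alpha)/\kappa$.*

*(iii) Let $\kappa=1$ and $\alpha>1/2$. If the blocks in that sequence are made independent, with unchanged marginals, the lower limit is at least $1/8>\mathcal E(\alpha)$.*

Theorem 2(ii) of RSSG is printed with the larger exponent $1/(2\omega\tau)$, which cannot hold as stated. Take two orthogonal columns $w_1,w_2$ of squared norm $n$, with $\bar q=g=1$, $c=0$, $\Sigma=I$ and $y\sim N(w_1,2I)$. The event $|w_1^Ty|\le n/2\le w_2^Ty$ has probability $e^{-n/8+o(n)}$, and for large $n$ it makes $\{2\}$ the most probable of the three models. The printed bound has exponent arbitrarily close to $-n/4$.

### 2.4. Other priors on the coefficients

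The bounds extend to the two default priors of RSSG, under their eigenvalue condition.

**Proposition 1.** *Assume (A1)–(A3). Suppose that the $V_\gamma^{-1}$ are principal submatrices of one matrix, and that the eigenvalues of $V_\gamma\widetilde W_\gamma^T\widetilde W_\gamma/n$ lie in $[1/\beta,\beta]$ for all $\gamma\in\Gamma$. For $x>0$, put*
$$\Xi=\exp\{2\beta(\|H\mu\|^2+2\kappa n+4\kappa Nx)/(gn)\}.$$
*Multiply $\pi$, $\bar\pi$ and $q/\theta$ by $\beta^{1/2}$, and redefine $R$ and $t$ accordingly. Then the finite-sample bounds in Theorem 2(i), (ii) and (iv) hold after multiplying their right sides by $\Xi$ and adding $e^{-x}$.*

For example, let $\beta$ and $\kappa$ be bounded, $g\ge1$ and $\|H\mu\|^2+Nt=O(n)$. Taking $x=t$ changes Parts (i)–(ii) only by constant factors.

## 3. Functional data

Suppose that $M$ curves are observed on a common grid, with
$$y_m(z)=f_0(z)+\sum_{i=1}^px_{mi}f_i(z)+e_m(z),\qquad\sum_{m=1}^Mx_{mi}=0.$$
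The functions $f_i$ are arbitrary. The $e_m$ are independent $N(0,\Omega)$ vectors, where $\Omega$ is any unknown positive-definite matrix.

We use the degree 0 cut basis, as RSSG do in their examples. Column $(i,b)$ equals $x_{mi}$ in region $b$ and zero elsewhere, so $q=pN$. The optimal $\gamma^*$ contains $(i,b)$ when $f_i$ has non-zero average over the grid points of region $b$. We assume that $\gamma^*\in\Gamma$ and that the rank condition in (A1) holds.

Let region $b$ have $n_b$ grid points. Let $\bar y_b\in\mathbb R^M$ be the centred vector of the sums $n_b^{-1/2}\sum_zy_m(z)$ over that region, and let $\sigma_b^2$ be the variance of one such sum. With $P_A$ the projection onto the covariates in $A$, define
$$\hat\sigma_b^2=\min_{|A|\le\ell}\|(I-P_A)\bar y_b\|^2/(M-1).$$
Let $\hat p(\gamma\mid y)$ be the posterior (1) for the diagonal working covariance that equals $\hat\sigma_b^2$ in region $b$. Define $\lambda$ using $\sigma_b^2$ instead, and take $r=1$, so that $R=(s+1)\theta$.

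**Theorem 5.** *Assume (B1), and (B2) with 9 in place of 8. Suppose that $\Lambda=\log(q/\theta)$ satisfies $\Lambda^2(\Lambda+\ell)=O(M)$. Then, with a constant that does not depend on $\Omega$,*
$$E_F\{1-\hat p(\gamma^*\mid y)\}=O\Big\{\frac{(s+1)\,t^{1/2}}{q^c(1+gn)^{1/2}}\Big\}.$$

## 4. Discussion

Ignoring the dependence between regions leaves the worst-case posterior error unchanged to first order. That error is governed by the calibration of the working variance within each region, which Theorem 5 shows can be learned from the data.

We have not optimized the constant in (B2), and the exact constant $2C_r$ is proved only for Zellner's prior. Theorem 5 is limited to Gaussian curves and degree 0 bases. Non-local priors and averaging over resolutions are not covered.

## 5. Proof of Theorem 1

We first give an auxiliary result. Its proof uses the Gaussian linearization of Hsu et al. (2012). Rahnama Rad (2009) used related Chernoff bounds for Gaussian errors.

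**Lemma 1.** *Let $P$ be an orthogonal projection of rank at most $j$. Suppose that its range and the vector $v$ lie in the span of one block. For $a\in(0,1)$,*
$$E_F\exp\{ar\|P\varepsilon\|^2/2+v^T\varepsilon\}\le(1-a)^{-j/2}\exp\Big\{\frac{\kappa\|v\|^2}{2(1-a)}\Big\}.$$

*Proof.* Let $Z\sim N(0,I)$ be independent of $\varepsilon$. The left side equals $E\exp\{((ar)^{1/2}PZ+v)^T\varepsilon\}$. By (A3), this is at most
$$E\exp\{\|a^{1/2}PZ+\kappa^{1/2}v\|^2/2\}=(1-a)^{-\mathrm{rank}(P)/2}\exp\Big\{\frac{\kappa\|v\|^2}2+\frac{a\kappa\|Pv\|^2}{2(1-a)}\Big\}.$$
Now use $\|Pv\|\le\|v\|$. ∎

To prove the theorem, let $U=A\cup\gamma_b^*$, $P=H_U-H_{\gamma_b^*}$ and $Q=H_U-H_A$. Then $\Delta_A=\|Pu\|^2-\|Qu\|^2$ and $\mathrm{rank}(P)\le j$. By (A1)–(A2), $P\mu=0$ and $\|Q\mu\|^2=\lambda_A$. Expanding $\|Qu-(1-a)Q\mu\|^2\ge0$ gives
$$\Delta_A\le\|P\varepsilon\|^2-2(1-a)(Q\mu)^T\varepsilon-(1-a^2)\lambda_A.$$
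Apply Lemma 1 with $v=-ar(1-a)Q\mu$. The resulting exponent is
$$\{-a(1-a^2)+a^2(1-a)\}\,r\lambda_A/2=-a(1-a)r\lambda_A/2.\qquad∎$$

## 6. Auxiliary results for Theorem 2

Let $f(x)=x/(1+x)$. On $[0,\infty)$ it is increasing and subadditive, and $f(x)\le\min(1,x)\le x^h$ for $h\in(0,1]$.

Fix $\delta\in(0,1]$ and put
$$w_b=\frac{d_b}d,\qquad\xi=\min\Big\{e,\frac q{q-\bar q+1}\Big\},\qquad\pi_\delta=(1+\delta)\xi\pi,\qquad\nu=\frac{eq}{\theta\max(s,1)}.$$
For $A\subseteq G_b$ with counts $(j,k)$, define $X_{b,A}=\psi_b(j)\,\nu^ke^{\Delta_A/2}$, where
$$\psi_b(0)=1,\qquad\psi_b(j)=(j-1)!\,\pi_\delta^j\,(\delta w_b)^{1-j}\quad(j\ge1).$$
Consider all pairs $(b,A)$ with $|A|\le\ell$ and $A\ne\gamma_b^*$. Let $U_0$ be the sum of $f(X_{b,A})$ over the pairs with $k=0$, and $U_-$ the sum over those with $k\ge1$.

**Lemma 2.** *Under (A1), for every $y$,*
$$1-p(\gamma^*\mid y)\le U_0+U_-,\qquad\mathrm{pr}(S_0\mid y)\le U_0.$$

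*Proof.* The strategy is to bound the odds of a model that is wrong in $m$ blocks by $m!$ times a product over those blocks, and then to absorb the factor $m!$.

Let $\gamma$ have $J$ spurious and $K$ missing columns. By (1) and (A1), its posterior odds against $\gamma^*$ are $\rho(J-K)\prod_be^{\Delta_{\gamma_b}/2}$, where $\rho(h)=\theta^h\binom qs/\binom q{s+h}$. For $h\ge0$ and admissible sizes,
$$\rho(h)=\theta^h\prod_{i=1}^h\frac{s+i}{d-i+1}\le h!\,(\xi\pi)^h,\qquad\rho(-h)=\theta^{-h}\prod_{i=1}^h\frac{d+i}{s-i+1}\le\nu^h.\tag{2}$$
Both bounds use $x(x-1)\cdots(x-h+1)\ge(x/e)^h$ for integers $x\ge h$. The first also uses $s+i\le i(s+1)$ and $d-i+1\ge q-\bar q+1$. Since $\xi\pi\nu\ge1$, it follows that
$$\rho(J-K)\le J!\,(\xi\pi)^J\nu^K.\tag{3}$$

Suppose that the spurious columns lie in $m'$ blocks, with counts $j_b\ge1$. The binomial and multinomial theorems give
$$\binom J{m'}\le(1+\delta)^J\delta^{m'-J},\qquad(J-m')!\le\prod_{b:j_b\ge1}(j_b-1)!\,w_b^{1-j_b}.$$
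Insert $J!=m'!\binom J{m'}(J-m')!$ into (3). With $I=\{b:\gamma_b\ne\gamma_b^*\}$ we have $m'\le|I|$, and so
$$\frac{p(\gamma\mid y)}{p(\gamma^*\mid y)}\le|I|!\prod_{b\in I}X_{b,\gamma_b}.$$
Let $T_b=\sum_AX_{b,A}$, summing over $A\neq\gamma_b^*$ with $|A|\le\ell$. The total odds of the wrong models are then at most $Z-1$, where
$$Z=\sum_{I\subseteq\{1,\dots,N\}}|I|!\prod_{b\in I}T_b.$$

The last step is the counting argument behind the generating function of Smirnov words (Flajolet and Sedgewick, 2009). The quantity $Z$ is the total weight of all sequences of distinct blocks, including the empty one. Let $Z_b$ be the weight of those that start with $b$. Deleting the first entry leaves a sequence that does not start with $b$. Hence $Z_b\le T_b(Z-Z_b)$, that is, $Z_b\le Zf(T_b)$. Therefore
$$1-p(\gamma^*\mid y)\le f(Z-1)=\sum_b\frac{Z_b}Z\le\sum_bf(T_b)\le U_0+U_-.$$

Finally, $\mathrm{pr}(S_0\mid y)$ is at most $f$ of the total odds of $S_0$. The same argument, restricted to $k=0$, gives the second claim. ∎

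**Lemma 3.** *Fix $\kappa>1$. As $t\to\infty$, uniformly over real random variables $Y$ with $E(e^{hY})\le e^{\kappa h^2/2}$ for all $h$,*
$$Ef(e^{Y^2/2-t})\le\{2C_r+o(1)\}e^{-rt}.$$

*Proof.* Put $X=e^{Y^2/2-t}$, $y_0=(2t)^{1/2}$ and $D=|Y|-y_0$, so that $\log X=y_0D+D^2/2$. Maximizing $x^{1-r}/(1+x)$ shows that $f(x)\le C_rx^r$.

Fix $\epsilon>0$. If $|D|\le\epsilon$, then
$$f(X)\le C_re^{\epsilon^2/2}e^{ry_0D}.$$
For large $t$ this also holds when $D>\epsilon$, because the right side then exceeds 1. Moreover,
$$E(e^{ry_0D})\le2e^{\kappa r^2y_0^2/2-ry_0^2}=2e^{-rt}.$$

If $D<-\epsilon$, then $\log X=D(|Y|+y_0)/2\le-\epsilon y_0/2$. With $a=1-1/(2rt)$, this gives $f(X)\le X^{ar}e^{-(1-r)\epsilon y_0/2}$. The scalar case of Lemma 1 yields $E(X^{ar})\le(2ert)^{1/2}e^{-rt}$, so this range contributes $o(e^{-rt})$. Let $\epsilon\to0$. ∎

## 7. Proof of Theorem 2

The strategy is to bound each term in Lemma 2 by Theorem 1, and then to sum within blocks. No step uses the joint law of two blocks.

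For $a\in(0,1)$, put
$$R_a=\frac{d\pi^{ar}}{(1-a)^{1/2}},\qquad z=\frac{d\pi_\delta^{ar}}{(1-a)^{1/2}}\le6R_a,\qquad x=\nu e^{-a(1-a)r\lambda/2}.$$
Since $f(X)\le X^{ar}$ and $\nu\ge1$, Theorem 1 gives
$$E_Ff(X_{b,A})\le\psi_b(j)^{ar}(1-a)^{-j/2}x^k.$$
For $j\ge1$, we have $\binom{d_b}j\le(w_bd)^j/j!$ and $(j-1)!(\delta w_b)^{1-j}\ge1$. Hence
$$\binom{d_b}j\psi_b(j)^{ar}(1-a)^{-j/2}\le w_b\,\delta\,(z/\delta)^j.\tag{4}$$
Recall that $\sum_bw_b=1$. If $z\le\delta/2$, summing (4) gives
$$E_F(U_0)\le2z,\qquad E_F(U_-)\le2\sum_b\{(1+x)^{s_b}-1\}\le2(e^{sx}-1).\tag{5}$$
The last bound is at most $4sx$ when $sx\le1$.

### 7.1. Parts (i) and (ii)

Take $\delta=1$. By (5), $E_F\min(1,U_0)\le12R_a$, the bound being trivial when $R_a>1/12$.

If $2rt>1$, choose $a_1=1-1/(2rt)$. Then $12R_{a_1}=12R(2ert)^{1/2}\le28Rt^{1/2}$. If $2rt\le1$, then $28R>1$. This proves Part (i).

If $R_a\le1/12$, then (5) also gives
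$$E_F\min(1,U_-)\le4sx\le11(q/\theta)e^{-a(1-a)r\lambda/2}.$$
Adding the two bounds proves the inequality in Part (ii), and in fact bounds $E_F\min(1,U_0+U_-)$.

Under (B1), let $L=\log(1/R)$, so that $L\to\infty$ and $L\le rt$. Choose $a_2=1-L/(2rt)\ge1/2$. Then $R_{a_2}=(2rtR/L)^{1/2}\to0$. By (B2),
$$a_2(1-a_2)r\lambda/2\ge L\lambda/(8t)\ge2L+\log(q/\theta).$$
The second term in Part (ii) is therefore at most $11R^2$.

### 7.2. Part (iii)

Take $\delta=(Rt)^{1/4}\to0$. With $a=a_2$ we have $z/\delta\to0$, so (5) gives $E_F(U_-)=O(R^2)$.

With $a=a_1$ we have $z=O(Rt^{1/2})$. By (4), the terms of $U_0$ with $j\ge2$ contribute at most $2z^2/\delta=o(R)$.

At most $d$ terms remain. Each has the form $f(\pi_\delta e^{Y^2/2})$, where $Y=v^T\varepsilon$ for a unit vector $v$ in the span of one block. Since $\bar q=o(q)$, we have $\pi_\delta/\pi\to1$. Lemma 3 bounds their total expectation by $\{2C_r+o(1)\}R$.

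### 7.3. Part (iv)

Passing from size $m-1$ to size $m\le\bar q$ multiplies the size factor in (1) by
$$\theta m/(q-m+1)\in[\theta/q,\bar\pi].\tag{6}$$
Among models with $\gamma_b=A$, replacing $A$ by $\gamma_b^*$ is injective. It stays in $\Gamma$ by the assumption on $\bar q$. Hence
$$\mathrm{pr}(\gamma_b=A\mid y)\le\min\{1,\ \bar\pi^j(q/\theta)^ke^{\Delta_A/2}\}.\tag{7}$$
Put $x'=(q/\theta)e^{-a(1-a)r\lambda/2}$. Use $\min(1,X)\le X^{ar}$ and Theorem 1, and sum over all $(b,A)$ with $k\ge1$. This gives
$$E_F\{\mathrm{pr}(S_-\mid y)\}\le(e^{sx'}-1)\exp\{\bar d\bar\pi^{ar}(1-a)^{-1/2}\}.$$
The claim follows if $sx'\le1$, and is trivial otherwise. ∎

When $N=1$, one can also sum over all models larger than $\gamma^*$ without any margin. There are at most $\binom qsd^h/h!$ models of size $s+h$. By (2) and Theorem 1, their total expected posterior probability is at most
$$\binom qs(1-a)^{-s/2}\sum_{h\ge1}(eR_a)^h.$$
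For fixed $a$ that probability is thus $O(q^sR_a)$, which recovers Theorem 2(iii) of RSSG.

## 8. Proof of Theorem 3

The strategy is to use errors that are usually zero and occasionally point along one inactive column.

Define $y_1>0$ by $\pi e^{y_1^2/2}=(1-r)/r$. Fix $\epsilon\in(0,1)$, and put $h=r^{1/2}y_1$ and $p_0=(1-\epsilon)e^{-h^2/2}$. Then
$$dp_0=(1-\epsilon)\{r/(1-r)\}^rR\to0.$$
Independently across blocks, let $\varepsilon_b$ take each of the values $\pm y_1v_i$, for $i\in G_b\setminus\gamma^*$, with probability $p_0$. Otherwise let it be zero. Set $\varepsilon=\sum_b\varepsilon_b$.

We first verify (A3). Given $v\neq0$, put $x=\kappa^{1/2}\|v\|$ and $x_i=\kappa^{1/2}v_i^Tv$. We must show that
$$2p_0\sum_{i\in G_b\setminus\gamma^*}\{\cosh(hx_i)-1\}\le e^{x^2/2}-1.\tag{8}$$
Let $\varrho=\max_{i\ne i'}|v_i^Tv_{i'}|$ and $m=\lceil t\rceil$, and define $h'$ by $h'^2=h^2(1+m\varrho)=h^2+o(1)$. By Gershgorin's theorem, any $m$ of the $x_i$ have sum of squares at most $(1+m\varrho)x^2$.

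By the power series of $\cosh$, the $m$ largest terms of the sum in (8) total at most $\cosh(h'x)-1$. Each remaining term has $h^2x_i^2\le h'^2x^2/m\le4x^2$ for large $n$. So these remaining terms contribute to the left side of (8) at most
$$2dp_0\{\cosh(2x)-1\}=O(R)(e^{x^2/2}-1).$$
Next, for fixed $x_0>0$,
$$\frac{2e^{-h'^2/2}\{\cosh(h'x)-1\}}{e^{x^2/2}-1}\le\begin{cases}(1-e^{-x_0^2/2})^{-1},&x\ge x_0,\\[2pt]2h'^2e^{h'x_0-h'^2/2},&x<x_0.\end{cases}$$
As $x_0$ is arbitrary and $h'\to\infty$, the supremum of this ratio is at most $1+o(1)$. The left side of (8) is thus at most $1-\epsilon+o(1)$ times the right side, uniformly in $v$. This proves (A3) for large $n$.

With probability at least $1-e^{-2dp_0}$, some $\varepsilon_b$ equals $\pm y_1v_i$. The model $\gamma^*\cup\{i\}$ then has odds $(1-r)/r$ against $\gamma^*$, so $1-p(\gamma^*\mid y)\ge1-r$. Therefore
$$E_F\{1-p(\gamma^*\mid y)\}\ge(1-r)(1-e^{-2dp_0})=\{2(1-\epsilon)C_r+o(1)\}R.$$
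Let $\epsilon\to0$ sufficiently slowly. ∎

## 9. Proof of Theorem 4

### 9.1. Part (i)

For fixed $a\in(\alpha,1)$ we have $\bar d\bar\pi^{ar}\to0$, and also $\log(2sq/\theta)=o(\lambda)$. Theorem 2(iv) bounds the lower limit from below by $a(1-a)r/2$. Take the supremum over $a$.

### 9.2. Part (ii)

The strategy is to let false positives in the other blocks lower the penalty in block 1, where $\ell$ inactive columns can then replace the single active one.

Let $h\to\infty$ and $a=\max(\alpha,1/2)$. Take $N$ blocks of $p$ columns each, where
$$N=\lceil e^h\rceil,\qquad p=1+\lceil e^{\alpha rh}\rceil,\qquad\ell=1+\lfloor(2a-1)h/2\rfloor,\qquad\bar q=N\ell.$$
Take $c=0$, $\Sigma=I$ and $n\ge N(p+\ell)$, and choose $g$ so that $\theta=pe^{-h}$. Then $\bar\pi=e^{-h+o(h)}$, $p\bar\pi\to0$ and $\log(q/\theta)=O(h)$.

**Blocks $2,\dots,N$.** These have orthonormal columns and zero mean. The error in each is $\chi$ times its first column, with one common $\chi\sim N(0,\kappa)$.

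The event $D_0=\{\chi^2\ge2\log(2Nq/\theta)\}$ has probability $e^{-O(h)}$. On $D_0$, (6) gives $\mathrm{pr}(\gamma_b=\emptyset\mid y)\le1/(2N)$ for $b\ge2$. So all these blocks are non-empty with posterior probability at least $1/2$. Given any such configuration, each further column added to a non-empty $\gamma_1$ has a size factor in $[e^{-h},\bar\pi]$.

**Block 1.** We work in $\mathbb R^\ell\times\mathbb R^{p-1}$, and write $\mathbf e_i$ for the coordinate vectors of the second factor. Split $\{1,\dots,p-1\}$ into $\ell$ groups of size at least $\lfloor(p-1)/\ell\rfloor$.

For $i$ in the $l$th group, choose $\phi_i\in\mathbb R^\ell$ within distance $\epsilon$ of the $l$th coordinate vector, with $\mathbf 1^T\phi_i=1$. Choose these points in general position, so that any $\ell$ of $\mathbf 1,\phi_1,\dots,\phi_{p-1}$ are linearly independent.

Put $\sigma=h/\ell^{1/2}$, and let $C$ be large. The active column is $(\mathbf 1,0)$, the inactive columns are $(C\phi_i,\sigma\mathbf e_i)$, and the mean is $(C\mathbf 1,0)$. The error is $(0,Z)$, where $Z\sim N(0,\kappa I)$ is independent of $\chi$.

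For a set $A$ of $\ell$ inactive columns, write $\mathbf 1=\sum_{i\in A}c_i\phi_i$ and $o_A=\sigma\sum_{i\in A}c_i\mathbf e_i$. Since $\sum_ic_i=\ell$, we have $\|o_A\|^2\ge h^2$. The span of $A$ contains $(C\mathbf 1,o_A)$, and it converges to $\mathbb R^\ell\times\{0\}$ as $C\to\infty$. Consequently
$$\lambda_A\to\|o_A\|^2,\qquad\Delta_A\to2o_A^TZ-\|o_A\|^2.$$
For a set of at most $\ell$ columns that includes the active one, the span converges to a subspace of $\mathbb R^\ell\times\{0\}$, so $\Delta_A\to0$.

Now let $\epsilon\to0$. If $A$ has one column from each group, then $o_A\to\sigma\sum_{i\in A}\mathbf e_i$. Since $\lambda_A$ decreases as $A$ grows, $\lambda\to h^2$ in this iterated limit.

**The lower bound.** Let $D_1$ be the event that every group contains an index $i$ with $Z_i\ge a\sigma$. On $D_1$, choosing one such index per group gives a set $A$ with limiting
$$\Delta_A\ge(2a-1)h^2\ge2(\ell-1)h.$$
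Given that the other blocks are non-empty, the limiting odds of $A$ against $\gamma_1^*$ are at least 1. Those of all sets containing $\gamma_1^*$ total at most $\sum_{j\ge0}(p\bar\pi)^j\le2$. Hence the iterated lower limit of $\mathrm{pr}(S_-\mid y)$ is at least $1/6$ on $D_0\cap D_1$.

By Fatou's lemma, for each large $h$ we can choose $\epsilon$ and $C$ such that $|\lambda-h^2|\le1$ and
$$E_F\{\mathrm{pr}(S_-\mid y)\}\ge P_F(D_0)P_F(D_1)/7.$$
The Gaussian tail gives $\log P_F(Z_i\ge a\sigma)\ge-a^2r\sigma^2/2-O(\log h)$. Using $1-(1-x)^m\ge\min(1,mx)/2$ in each group,
$$\log P_F(D_1)\ge\min\{0,\ \ell\alpha rh-a^2rh^2/2\}-O(h\log h)\ge-a(1-a)rh^2/2-O(h\log h).$$
The last step uses $\ell\ge(2a-1)h/2$ and $(2a-1)\alpha=(2a-1)a$. Together with Part (i), this proves the claim.

### 9.3. Part (iii)

With independent blocks and $\kappa=1$, Theorem 1 applies to all the columns regarded as one block. Here $s=1$, $R=2\theta=e^{-(1-\alpha)h+O(1)}$, $t=O(h)$ and $\nu=e^{O(h)}$.

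Let $m=\lceil\lambda\rceil$. By (3), the models with at least $m$ spurious columns have expected posterior probability at most
$$(1+\nu)\sum_{J\ge m}(eR_{a_1})^J\le e^{-\lambda}$$
for large $h$.

The other models have size at most $m$, also after resetting block 1. For them, (7) holds with $\bar\pi$ replaced by $\theta m/(q-m+1)=e^{-2h+o(h)}$. Since $pe^{-h+o(h)}\to0$, the summation in Section 7.3 with $a=1/2$ gives the bound $e^{-\lambda/8+o(\lambda)}$. ∎

## 10. Proof of Proposition 1

The strategy is to compare every Bayes factor with its value under Zellner's prior.

The marginal likelihood is proportional to $D_\gamma^{-1/2}\exp(u^TQ_\gamma u/2)$, where
$$D_\gamma=\det(V_\gamma^{-1}+g\widetilde W_\gamma^T\widetilde W_\gamma)/\det(V_\gamma^{-1})$$
and $Q_\gamma$ is symmetric with the same range as $H_\gamma$. The non-zero eigenvalues of $Q_\gamma$ are $l(1+gn)/(1+gnl)$, where $l$ runs over the eigenvalues in the statement. They are within $\beta/(gn)$ of 1, so
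$$\big|u^TQ_\gamma u-\|H_\gamma u\|^2\big|\le\beta\|Hu\|^2/(gn).$$

Adding a column multiplies $D_\gamma$ by a ratio of Schur complements. These are monotone in the positive-definite order, so the ratio lies in $[1+gn/\beta,\,1+gn\beta]$. The Bayes factor between two models that differ in $m$ columns is therefore at most $\beta^{m/2}\exp\{\beta\|Hu\|^2/(gn)\}$ times its Zellner value.

By Hölder's inequality and Lemma 1 with $a=1/2$,
$$E_F\exp\{r\|H\varepsilon\|^2/(4N)\}\le\prod_b\big\{E_F\exp(r\|H_{G_b}\varepsilon\|^2/4)\big\}^{1/N}\le2^{n/(2N)}.$$
Hence $\|H\varepsilon\|^2\le\kappa(2n+4Nx)$, except with probability at most $e^{-x}$. When this bound holds, the exponential factor above is at most $\Xi$.

Absorb $\beta^{m/2}$ into $\pi$, $\bar\pi$ and $q/\theta$ in (3) and (7). Since $f(\Xi X)\le\Xi f(X)$ and $\min(1,\Xi X)\le\Xi\min(1,X)$, the proofs of Lemma 2 and Theorem 2 give the result. ∎

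## 11. Proof of Theorem 5

The strategy is to bracket each $\hat\sigma_b^2$ between two deterministic values. This suffices because Lemma 2 holds for every $y$.

Let $\bar e_b=\bar y_b-E_F(\bar y_b)$. The mean of $\bar y_b$ lies in the span of the covariates in $\gamma_b^*$, so (A2) holds and
$$\|\bar e_b\|^2-\max_{|A|\le\ell}\|P_{A\cup\gamma_b^*}\bar e_b\|^2\le(M-1)\hat\sigma_b^2\le\|\bar e_b\|^2.$$
Here $\|\bar e_b\|^2/\sigma_b^2\sim\chi^2_{M-1}$. By Lemma 1 of Laurent and Massart (2000), a $\chi^2_m$ variable is within $2(mx)^{1/2}+2x$ of $m$, except with probability at most $2e^{-x}$.

The maximum involves at most $(p+1)^\ell$ projections, each of rank at most $2\ell$. Since $E\exp(\chi^2_{2\ell}/4)=2^\ell$, it exceeds $4\sigma_b^2\{x+\ell\log(2p+2)\}$ with probability at most $e^{-x}$.

Take $x=t+\log N\le2\Lambda$. Outside an event of probability at most $3e^{-t}\le3R$,
$$\max_b|\hat\sigma_b^2/\sigma_b^2-1|\le\zeta,\qquad\zeta=O\{(\Lambda/M)^{1/2}+\ell\Lambda/M\}=O(1/\Lambda),$$
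where $\zeta$ is deterministic.

Each $\Delta_A$ is inversely proportional to the working variance of its region. So, when the last display holds, $X_{b,A}$ is at most the larger of its values at the working variances $(1\pm\zeta)\sigma_b^2$. By Lemma 2 with $\delta=1$, the quantity $1-\hat p(\gamma^*\mid y)$ is then at most the sum of the two corresponding values of $\min(1,U_0+U_-)$.

Both deterministic problems satisfy (A3) with $\kappa=1/(1-\zeta)$, and have signal strength at least $\lambda/(1+\zeta)$. Their rate is
$$R'=d\pi^{1-\zeta}=Re^{\zeta t}=O(R).$$
Since $\zeta\to0$ and $\log R'/\log R\to1$, they satisfy (B1)–(B2) for large $n$. Section 7.1 bounds both expectations by $O(Rt^{1/2})$. ∎

## References

Chang, S. and Berger, J. O. (2016). Comparison of Bayesian and frequentist multiplicity correction for testing mutually exclusive hypotheses under data dependence. arXiv:1611.05909.

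Flajolet, P. and Sedgewick, R. (2009). *Analytic Combinatorics*. Cambridge University Press.

Guo, Y., Zhu, Z. and Fan, J. (2020). Best subset selection is robust against design dependence. arXiv:2007.01478.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17, no. 52.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.

Rahnama Rad, K. (2009). Sharp sufficient conditions on exact sparsity pattern recovery. arXiv:0910.0456.

Rognon-Vael, P., Rossell, D. and Zwiernik, P. (2025). Improving variable selection properties with data integration and transfer learning. arXiv:2502.15584.

Rossell, D. (2022). Concentration of posterior model probabilities and normalized $L_0$ criteria. *Bayesian Analysis* 17, 565–591.

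Rossell, D., Seung, A. K., Saez, I. and Guindani, M. (2024). Semi-parametric local variable selection under misspecification. arXiv:2401.10235.

Zhang, Y., Liu, W. and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.
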